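# A short proof of global convergence for a second-derivative SQP method with a 'trust-region-free' predictor step

Claude

*Autonomous unpublished manuscript*

Gould and Robinson (2012, *IMA J. Numer. Anal.*, **32**, 580–601) analysed a nonmonotone sequential quadratic programming (SQP) method for minimizing the $\ell_1$-penalty function with a fixed penalty parameter. Their main theorem assumes twice continuously differentiable problem functions, bounded iterates, bounded model Hessians and uniformly positive-definite predictor Hessians. It concludes that some iterate, or some limit point of the iterates, is first-order critical. We derive this theorem from one elementary lemma, without a criticality measure, a bound on the predictor steps or a summation over iterations. Under the same assumptions on the Hessians, the proof needs only continuous first derivatives, and it shows that every limit point of the algorithm's reference iterates is critical. It also covers predictor steps that attain a fixed fraction of the optimal model decrease over a fixed box.

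*Keywords*: nonlinear programming; sequential quadratic programming; $\ell_1$-penalty function; trust-region methods; nonmonotone methods; global convergence.

## 1. Introduction

Gould & Robinson (2012), building on Gould & Robinson (2010a,b), proposed a second-derivative SQP method for the problem

$$\underset{x\in\mathbb{R}^n}{\text{minimize}}\ \ \phi(x)=f(x)+\sigma\|[c(x)]^-\|_1. \tag{$\ell_1$-$\sigma$}$$

Here $f\colon\mathbb{R}^n\to\mathbb{R}$ and $c\colon\mathbb{R}^n\to\mathbb{R}^m$ are continuously differentiable, $\sigma>0$ is fixed and $[v]^-$ has components $\min(0,v_i)$. The function $\phi$ is the usual exact penalty function for

$$\underset{x\in\mathbb{R}^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\ \ c(x)\geqslant 0. \tag{NP}$$

Each iteration finds a *predictor step* by minimizing a strictly convex model of $\phi$ over all of $\mathbb{R}^n$. A second model, which may be nonconvex, is then minimized along this direction within a trust region to give a *Cauchy step*. Trial steps are accepted by a watchdog rule, so $\phi$ may increase temporarily.

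The main result for this method is its global convergence theorem (Gould & Robinson, 2012, Theorem 3.4). It assumes that $f$ and $c$ are twice continuously differentiable, that the iterates lie in a compact set and that the model Hessians satisfy the uniform bounds (3.1) below. It states that either some iterate is first-order critical or some subsequence converges to a first-order critical point. The original proof, which is the only earlier one known to us, rests on three lemmas. These establish the continuity of a criticality measure, a three-term lower bound on the Cauchy decrease and the boundedness of the predictor steps. The proof then branches according to whether the trust-region radii approach zero.

Our purpose is to give a simpler proof. Near a noncritical point we compare the predictor step $s^{\rm P}$ with one fixed vector. The comparison shows that $s^{\rm P}$ reduces the linearized penalty function by at least a constant times $1+\|s^{\rm P}\|_2$. Hence $s^{\rm P}/(1+\|s^{\rm P}\|_2)$ is a bounded direction of uniform descent, whatever the length of $s^{\rm P}$. This observation replaces all three lemmas.

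The other ingredients are classical:

- Combining a Cauchy decrease with the success of short steps is the standard trust-region argument (Conn *et al.*, 2000, Chapters 6 and 11). For composite functions see Fletcher (1981, Chapter 14), where comparison with a step chosen at the limit point is also used, as well as Yuan (1985) and Byrd *et al.* (2005).
- Excluding a limit point by means of a uniform decrease in its neighbourhood follows Polak (1971).
- Resetting the radius after a success is exploited by Friedlander *et al.* (1994) and Fletcher *et al.* (2002). See Martínez & Moretti (1997) for a related nonsmooth method and Manns (2024) for a recent discussion.
- The watchdog technique is due to Chamberlain *et al.* (1982).

Section 2 states the algorithm and Section 3 contains the proof. Section 4 treats constrained and inexact predictor steps, and Section 5 compares the argument with earlier work. We do not consider the local convergence rates that Gould & Robinson (2012) carry over from their previous paper.

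### 1.1 *Notation*

The gradient of $f$ is $g$ and the Jacobian of $c$ is $J$. We write $\phi_k=\phi(x_k)$ and $h(v)=\|[v]^-\|_1$. The function $h$ is convex and satisfies $|h(u)-h(v)|\leqslant\|u-v\|_1$. The linearized penalty function

$$\ell(x,s)\overset{\rm def}{=}f(x)+g(x)^{\rm T}s+\sigma h\big(c(x)+J(x)s\big)$$

is continuous in $x$ and convex in $s$, and $\ell(x,0)=\phi(x)$. As in Gould & Robinson (2012), a point $x$ is *(first-order) critical* for problem ($\ell_1$-$\sigma$) if

$$0\in g(x)+\sigma J(x)^{\rm T}\partial h(c(x)). \tag{1.1}$$

We use one standard fact of convex calculus. If $q$ is convex and differentiable on $\mathbb{R}^n$, then $s\mapsto q(s)+\sigma h(a+As)$ has subdifferential $\nabla q(s)+\sigma A^{\rm T}\partial h(a+As)$ (Rockafellar, 1970, Theorems 23.8, 23.9 and 25.1).

## 2. Algorithm

At iteration $k$ the method has a point $x_k$ and a radius $\Delta_k>0$, which Gould & Robinson (2012) denote by $\Delta_k^{\rm P}$. It chooses a symmetric positive-definite matrix $B_k$ and a symmetric matrix $H_k$, and uses the models

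$$M_k^{\rm B}(s)=\ell(x_k,s)+\tfrac12 s^{\rm T}B_ks\qquad\text{and}\qquad M_k^{\rm H}(s)=\ell(x_k,s)+\tfrac12 s^{\rm T}H_ks.$$

The corresponding model decreases are $\Delta M_k^{\rm B}(s)=\phi_k-M_k^{\rm B}(s)$ and $\Delta M_k^{\rm H}(s)=\phi_k-M_k^{\rm H}(s)$.

The predictor step $s_k^{\rm P}$ minimizes $M_k^{\rm B}$ over $\mathbb{R}^n$. The Cauchy step $s_k^{\rm CP}$ minimizes $M_k^{\rm H}$ over the segment

$$\{\alpha s_k^{\rm P}:\ \alpha\geqslant0,\ \|\alpha s_k^{\rm P}\|_\infty\leqslant\Delta_k\}. \tag{2.1}$$

The trial step $s_k$ is any vector for which

$$\Delta M_k^{\rm H}(s_k)\geqslant\eta\,\Delta M_k^{\rm H}(s_k^{\rm CP}), \tag{2.2}$$

where $\eta\in(0,1]$ is fixed. The original method also computes multiplier estimates and optional accelerator steps. These serve only to select $B_k$, $H_k$ and a step satisfying (2.2), so we may omit them. Given $\eta_{\rm S}\in(0,1)$, we say that $s_k^{\rm CP}$ is *acceptable* if

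$$\phi_k-\phi(x_k+s_k^{\rm CP})\geqslant\eta_{\rm S}\,\Delta M_k^{\rm H}(s_k^{\rm CP}). \tag{2.3}$$

Progress is measured from a reference iterate, whose index we call $R$.

**ALGORITHM 2.1** (Gould & Robinson, 2012).

Input: $x_0$, $\Delta_0>0$, an integer $\mathit{max\_fails}\geqslant0$, and parameters $0<\eta\leqslant1$, $0<\eta_{\rm S}\leqslant\eta_{\rm VS}<1$, $0<\eta_{\rm c}<1<\eta_{\rm e}$ and $0<\Delta_{\rm RESET}\leqslant\Delta_u$.

Set $R\leftarrow0$. For $k=0,1,2,\dots$ do the following.

1. If $x_k$ is critical, stop. Otherwise compute $s_k^{\rm P}$, $s_k^{\rm CP}$, $s_k$ and
$$r_k=\frac{\phi_R-\phi(x_k+s_k)}{\Delta M_R^{\rm H}(s_R)}.$$
2. Define $x_{k+1}$ and $\Delta_{k+1}$ by the first row of the table whose condition holds.
3. Unless row (c) was used, set $R\leftarrow k+1$.

| Row | Condition | $x_{k+1}$ | $\Delta_{k+1}$ |
|---|---|---|---|
| (a) | $r_k\geqslant\eta_{\rm VS}$ | $x_k+s_k$ | $\min(\max(\eta_{\rm e}\Delta_k,\Delta_{\rm RESET}),\Delta_u)$ |
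| (b) | $r_k\geqslant\eta_{\rm S}$ | $x_k+s_k$ | $\max(\Delta_k,\Delta_{\rm RESET})$ |
| (c) | $k-R<\mathit{max\_fails}$ | $x_k+s_k$ | $\Delta_k$ |
| (d) | $s_R^{\rm CP}$ is acceptable | $x_R+s_R^{\rm CP}$ | $\max(\Delta_k,\Delta_{\rm RESET})$ |
| (e) | otherwise | $x_R$ | $\eta_{\rm c}\Delta_R$ |

Apart from the explicit stopping test, this differs from the original listing only in its bookkeeping. The counter *fails* used there equals $k-R$ at the start of iteration $k$, and the saved quantities are those of iteration $R$. The original flag *cauchy_tried* skips the test in row (d) when $s_R=s_R^{\rm CP}$. In that case the test reads $r_R\geqslant\eta_{\rm S}$ and has already failed, so the flag does not affect the iterates.

## 3. Convergence properties

We make the same assumption on the matrices as Gould & Robinson (2012, Theorem 3.4): there are positive constants $\lambda_{\min}$, $\lambda_{\max}$ and $b_{\rm H}$ such that

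$$\lambda_{\min}\|v\|_2^2\leqslant v^{\rm T}B_kv\leqslant\lambda_{\max}\|v\|_2^2\quad\text{and}\quad\|H_k\|_2\leqslant b_{\rm H}\qquad\text{for all $k$ and all } v\in\mathbb{R}^n. \tag{3.1}$$

Our only lemma describes the Cauchy step near a noncritical point.

**LEMMA 3.1** Let $f$ and $c$ be continuously differentiable, let (3.1) hold and suppose that $x_*$ is not critical. Then there are constants $\kappa>0$ and $\delta>0$ such that, whenever $\|x_k-x_*\|_\infty\leqslant\delta$,

(i) $\Delta M_k^{\rm H}(s_k^{\rm CP})\geqslant\kappa\min(\Delta_k,\delta)$;

(ii) $s_k^{\rm CP}$ is acceptable if $\Delta_k\leqslant\delta$.

*Proof.* Consider the convex function $s\mapsto\ell(x_*,s)+\frac12\lambda_{\max}\|s\|_2^2$. Its subdifferential at $s=0$ is the set in (1.1) with $x=x_*$, which does not contain zero. The function therefore takes a value below $\phi(x_*)$ at some vector $d$. By continuity in $x$, there are $\kappa\in(0,\frac12\lambda_{\min}]$ and $\delta\in(0,1]$ such that

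$$\ell(x,d)+\tfrac12\lambda_{\max}\|d\|_2^2\leqslant\phi(x)-3\kappa\qquad\text{if }\|x-x_*\|_\infty\leqslant\delta. \tag{3.2}$$

The Lipschitz property of $h$ gives

$$|\phi(x+s)-\ell(x,s)|\leqslant|f(x+s)-f(x)-g(x)^{\rm T}s|+\sigma\|c(x+s)-c(x)-J(x)s\|_1.$$

By the mean value theorem and the continuity of $g$ and $J$, the right-hand side is ${\rm o}(\|s\|_\infty)$ as $(x,s)\to(x_*,0)$. After reducing $\delta$ we thus also have

$$|\phi(x+s)-\ell(x,s)|+\tfrac12b_{\rm H}\|s\|_2^2\leqslant(1-\eta_{\rm S})\kappa\|s\|_\infty\qquad\text{if }\|x-x_*\|_\infty\leqslant\delta\text{ and }\|s\|_\infty\leqslant\delta. \tag{3.3}$$

Now let $\|x_k-x_*\|_\infty\leqslant\delta$ and write $\rho=\|s_k^{\rm P}\|_2$. Then

$$\ell(x_k,s_k^{\rm P})\leqslant M_k^{\rm B}(s_k^{\rm P})-\kappa\rho^2\leqslant M_k^{\rm B}(d)-\kappa\rho^2\leqslant\phi_k-\kappa(3+\rho^2)\leqslant\phi_k-2\kappa(1+\rho). \tag{3.4}$$

The first inequality uses (3.1) and $\kappa\leqslant\frac12\lambda_{\min}$, the second uses the minimality of $s_k^{\rm P}$, the third uses (3.1) and (3.2), and the last uses $(\rho-1)^2\geqslant0$.

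Put $t=\min(\Delta_k,\delta)$ and $s=t\,s_k^{\rm P}/(1+\rho)$. Since $\|s\|_\infty\leqslant t$, the vector $s$ lies in the segment (2.1), and (3.3) gives $\frac12s^{\rm T}H_ks\leqslant\kappa t$. Since $0<t/(1+\rho)\leqslant1$, convexity and (3.4) give $\ell(x_k,s)\leqslant\phi_k-2\kappa t$. Hence

$$M_k^{\rm H}(s_k^{\rm CP})\leqslant M_k^{\rm H}(s)\leqslant\phi_k-\kappa t,$$

which proves part (i).

If $\Delta_k\leqslant\delta$, then (3.3) with $s=s_k^{\rm CP}$, followed by part (i), yields

$$\phi(x_k+s_k^{\rm CP})-M_k^{\rm H}(s_k^{\rm CP})\leqslant(1-\eta_{\rm S})\kappa\Delta_k\leqslant(1-\eta_{\rm S})\Delta M_k^{\rm H}(s_k^{\rm CP}).$$

This rearranges to (2.3) and proves part (ii). □

Part (i) with $x_*=x_k$, together with (2.2), shows that $\Delta M_k^{\rm H}(s_k)>0$ at every noncritical iterate. In particular, the ratios $r_k$ are well defined.

Let $\mathcal K$ be the set of values taken by $R$. We call $\{x_k\}_{k\in\mathcal K}$ the *reference iterates*. They consist of $x_0$ and all iterates not produced by row (c), so they are the whole sequence when $\mathit{max\_fails}=0$. The last sentence of the next theorem contains Theorem 3.4 of Gould & Robinson (2012).

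**THEOREM 3.2** Let $f$ and $c$ be continuously differentiable and let (3.1) hold. Then either Algorithm 2.1 stops at a critical point for problem ($\ell_1$-$\sigma$), or $\mathcal K$ is infinite and every limit point of $\{x_k\}_{k\in\mathcal K}$ is critical. In particular, if the iterates lie in a compact set, then either some iterate is critical or a subsequence of $\{x_k\}$ converges to a critical point.

*Proof.* Suppose that the algorithm does not stop. Row (c) is used at most $\mathit{max\_fails}$ times in succession, so $\mathcal K$ is infinite. For $k\in\mathcal K$ let $k^+$ be the next element of $\mathcal K$. Iteration $k^+-1$ has $R=k$. If it uses row (a), (b) or (d), then (2.2), (2.3) and the radius updates give

$$\phi_{k^+}\leqslant\phi_k-\eta\eta_{\rm S}\,\Delta M_k^{\rm H}(s_k^{\rm CP})\quad\text{and}\quad\Delta_{k^+}\geqslant\Delta_{\rm RESET}. \tag{3.5}$$

Otherwise it uses row (e), and then

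$$x_{k^+}=x_k,\quad\Delta_{k^+}=\eta_{\rm c}\Delta_k\quad\text{and}\quad s_k^{\rm CP}\text{ is not acceptable}. \tag{3.6}$$

Thus $\{\phi_k\}_{k\in\mathcal K}$ is nonincreasing. If $x_*$ is a limit point of $\{x_k\}_{k\in\mathcal K}$, then the continuity of $\phi$ implies that

$$\phi_k\geqslant\phi(x_*)\quad\text{for all }k\in\mathcal K. \tag{3.7}$$

Assume that $x_*$ is not critical. Take $\kappa$ and $\delta$ from Lemma 3.1 and set $\Delta_*=\min(\Delta_0,\Delta_{\rm RESET},\eta_{\rm c}\delta)>0$. Since $x_*$ is a limit point, there is a *first* index $k\in\mathcal K$ for which

$$\|x_k-x_*\|_\infty\leqslant\delta\quad\text{and}\quad\phi(x_k)<\phi(x_*)+\eta\eta_{\rm S}\kappa\Delta_*.$$

Being the first, $x_k$ does not repeat the preceding reference iterate. Hence either $k=0$ or $x_k$ was reached through (3.5), and in both cases $\Delta_k\geqslant\Delta_*$.

As long as the reference iterate remains at $x_k$, Lemma 3.1(ii) allows (3.6) only when the radius exceeds $\delta$. Each occurrence multiplies the radius by $\eta_{\rm c}<1$ and leaves it above $\eta_{\rm c}\delta\geqslant\Delta_*$. After finitely many occurrences, possibly none, we therefore reach an index $j\in\mathcal K$ with $x_j=x_k$ and $\Delta_j\geqslant\Delta_*$ at which (3.5) holds. By Lemma 3.1(i),

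$$\phi_{j^+}\leqslant\phi_k-\eta\eta_{\rm S}\kappa\min(\Delta_j,\delta)\leqslant\phi_k-\eta\eta_{\rm S}\kappa\Delta_*<\phi(x_*),$$

which contradicts (3.7). So $x_*$ is critical. The final assertion follows because an infinite sequence in a compact set has a limit point. □

## 4. Inclusion of a trust region

Gould & Robinson (2012, Section 4) also consider a safeguarded predictor step, which minimizes $M_k^{\rm B}$ subject to $\|s\|_\infty\leqslant\max(\Delta_{\rm LB},\Delta_k)$ for a fixed $\Delta_{\rm LB}>0$. Both this step and the unconstrained one satisfy

$$\Delta M_k^{\rm B}(s_k^{\rm P})\geqslant\theta\max_{\|s\|_\infty\leqslant\Delta_{\rm LB}}\Delta M_k^{\rm B}(s) \tag{4.1}$$

with $\theta=1$. Smaller values of $\theta$ allow inexact subproblem solutions. Conditions of this kind are familiar in composite optimization (see, for example, Burke & Engle, 2018, Lemma 3.2).

**COROLLARY 4.1** Fix $\theta\in(0,1]$ and $\Delta_{\rm LB}>0$. Theorem 3.2 remains true, under the same assumptions, if the predictor steps in Algorithm 2.1 are arbitrary vectors satisfying (4.1).

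*Proof.* The definition of $s_k^{\rm P}$ was used only in (3.4), to obtain $M_k^{\rm B}(s_k^{\rm P})\leqslant\phi_k-3\kappa$. By convexity, the vector $d$ in the proof of Lemma 3.1 may be replaced by $\tau d$ for any $\tau\in(0,1]$, so we may assume that $\|d\|_\infty\leqslant\Delta_{\rm LB}$. Choose $\kappa$ and $\delta$ so that (3.2) holds with $3\kappa/\theta$ in place of $3\kappa$. For $\|x_k-x_*\|_\infty\leqslant\delta$, condition (4.1) then gives $\Delta M_k^{\rm B}(s_k^{\rm P})\geqslant\theta\,\Delta M_k^{\rm B}(d)\geqslant3\kappa$, as required. □

## 5. Conclusions

We have proved the global convergence theorem of Gould & Robinson (2012) using only the mean value theorem and elementary convexity. The proof differs from theirs in four ways.

Firstly, we need the continuity of $\ell(\cdot,d)$ for a single vector $d$. Their Lemma 3.1 needs the continuity of the optimal value of a parametric minimization problem, together with a convergent subsequence of $\{B_k\}$. Secondly, one explicit point of the segment (2.1) gives the Cauchy decrease, in place of the four subcases of their Lemma 3.2. Thirdly, the factor $1+\rho$ in (3.4) cancels against the scaling of the step, so the multiplier argument that bounds the predictor steps in their Lemma 3.3 is unnecessary. Finally, a single successful step produces the contradiction, so there is no case distinction on the limiting behaviour of the radii and no summation over nonmonotone phases. This last simplification uses $\Delta_{\rm RESET}>0$, which is part of their algorithm but which they introduced for the sake of local convergence.

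General trust-region theories do not remove the need for an estimate such as Lemma 3.1(i). The abstract analysis of Manns (2024) and the smooth analysis of Rieussec & Bastin (2026) take a lower bound on the model decrease as a hypothesis. Burke & Engle (2018) base their trust-region method on the minimizer of the linearized model over the whole region, rather than on a step along a predictor direction. For the present algorithm that estimate is the main difficulty, and (3.4) supplies it directly.

Theorem 3.2 makes no claim about limit points of the tentative iterates produced by row (c), and it gives no convergence rate.

## References

BURKE, J. V. & ENGLE, A. (2018) Line search and trust-region methods for convex-composite optimization. arXiv:1806.05218.

BYRD, R. H., GOULD, N. I. M., NOCEDAL, J. & WALTZ, R. A. (2005) On the convergence of successive linear–quadratic programming algorithms. *SIAM J. Optim.*, **16**, 471–489.

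CHAMBERLAIN, R. M., POWELL, M. J. D., LEMARÉCHAL, C. & PEDERSEN, H. C. (1982) The watchdog technique for forcing convergence in algorithms for constrained optimization. *Math. Program. Stud.*, **16**, 1–17.

CONN, A. R., GOULD, N. I. M. & TOINT, PH. L. (2000) *Trust-Region Methods*. Philadelphia, PA: SIAM.

FLETCHER, R. (1981) *Practical Methods of Optimization, Volume 2: Constrained Optimization*. Chichester: Wiley.

FLETCHER, R., LEYFFER, S. & TOINT, PH. L. (2002) On the global convergence of a filter–SQP algorithm. *SIAM J. Optim.*, **13**, 44–59.

FRIEDLANDER, A., MARTÍNEZ, J. M. & SANTOS, S. A. (1994) A new trust region algorithm for bound constrained minimization. *Appl. Math. Optim.*, **30**, 235–266.

GOULD, N. I. M. & ROBINSON, D. P. (2010a) A second derivative SQP method: global convergence. *SIAM J. Optim.*, **20**, 2023–2048.

GOULD, N. I. M. & ROBINSON, D. P. (2010b) A second derivative SQP method: local convergence and practical issues. *SIAM J. Optim.*, **20**, 2049–2079.

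GOULD, N. I. M. & ROBINSON, D. P. (2012) A second-derivative SQP method with a 'trust-region-free' predictor step. *IMA J. Numer. Anal.*, **32**, 580–601. doi:10.1093/imanum/drq043.

MANNS, P. (2024) Convergence of trust-region algorithms in metric spaces. arXiv:2412.11991.

MARTÍNEZ, J. M. & MORETTI, A. C. (1997) A trust region method for minimization of nonsmooth functions with linear constraints. *Math. Program.*, **76**, 431–449.

POLAK, E. (1971) *Computational Methods in Optimization: A Unified Approach*. New York: Academic Press.

RIEUSSEC, J. & BASTIN, F. (2026) Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202.

ROCKAFELLAR, R. T. (1970) *Convex Analysis*. Princeton, NJ: Princeton University Press.

YUAN, Y. (1985) Conditions for convergence of trust region algorithms for nonsmooth optimization. *Math. Program.*, **31**, 220–228.
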